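\documentclass[12pt]{amsart}

\usepackage{amssymb}
\usepackage{enumerate}
\usepackage[hidelinks]{hyperref}

\newcommand{\I}{\mathbb{I}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\supp}{supp}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{example}[proposition]{Example}

\begin{document}

\title[Maximal copulas with prescribed values]{Maximal copulas with prescribed values on an arbitrary planar set or on a chain in any dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A copula is \emph{undominated on a set $S$} if no other copula with the same values on $S$ lies above it. Omladi\v{c} and \v{S}kulj found all such bivariate copulas when $S$ is the main diagonal. We characterize them for every subset $S$ of the unit square, and in every dimension when $S$ is a chain. In both cases a copula is undominated if and only if its mass is carried by a set in which no two incomparable points can be replaced by their meet and join without affecting $S$. This criterion fails for general sets in dimensions three and higher. For strictly increasing tracks in any dimension we obtain a formula for all undominated copulas. It shows that the description of Omladi\v{c} and \v{S}kulj needs one more condition on a general bivariate track. Among the $d$-copulas with a given diagonal section, the undominated ones are exactly the maximizers of Kendall's tau.
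\end{abstract}
\maketitle

\section{Introduction}

By Sklar's theorem \cite{Skla}, partial knowledge of a joint distribution function with known continuous marginals amounts to knowing a copula on a subset $S$ of the unit cube. The main diagonal, which encodes the distribution of the maximum, is the classical choice of $S$. One then asks how strong a positive dependence the prescribed values permit.

Most answers come in the form of pointwise bounds. For the bivariate diagonal the subject goes back to Bertino \cite{Bert} and to Fredricks and Nelsen \cite{FrNe}, and the exact upper bound is due to Kokol Bukov\v{s}ek et al.\ \cite{KoBuMoSt}. Tracks were treated by Zou et al.\ \cite{ZoSuXi} and Ouyang et al.\ \cite{OuSuZh}, and sub-tracks by Xie and Zou \cite{XiZo}. Bounds for general sets were given by Tankov \cite{Tank} in the bivariate case and by Lux and Papapantoleon \cite{LuPa} in higher dimensions. For constructions of multivariate copulas with a given diagonal or track section see \cite{CuTh,DuFeTr,Ansa}.

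An upper bound need not be a copula, and Omladi\v{c} and \v{S}kulj \cite{OmSk} therefore turned to the maximal elements of the family, which they call \emph{undominated}. For a bivariate track $y=\varphi(x)$ and a section $\delta$ they proved that every undominated copula has the form
\begin{equation}\label{eq-cpsi}
C_\psi(x,y)=\min\{x,\ y,\ \psi(x)+(\delta-\psi)(\varphi^{-1}(y))\}
\end{equation}
for a function $\psi$ from an explicit class of eligible functions. Their main result \cite[Theorem 5.6, Corollary 5.7]{OmSk} gives the converse for the identity track. The converse for other tracks is not decided there. We know of no earlier characterization for general sets or in higher dimensions.

We give one criterion that covers all sets in the plane and all chains, i.e., totally ordered sets, in every dimension. Moving equal masses from incomparable points $p,q$ to $p\wedge q$ and $p\vee q$ raises a distribution function on a region $R(p,q)$, apart from boundary effects. In the plane $R(p,q)$ is the open rectangle with opposite corners $p$ and $q$. Our main result, Theorems \ref{thm-plane} and \ref{thm-chain}, is the following. \emph{Let $S\subseteq[0,1]^d$, where $d=2$ or $S$ is a chain. A $d$-copula is undominated on $S$ if and only if its mass is concentrated on a Borel set $\Gamma$ such that}
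\[
R(p,q)\cap S\neq\emptyset\qquad\textit{for all incomparable }p,q\in\Gamma .
\]
For $d\ge3$ the assumption on $S$ cannot be omitted. For strictly increasing tracks the criterion yields a formula for all undominated $d$-copulas (Theorem \ref{thm-track}). When $d=2$ it says that $C_\psi$ is undominated precisely when it puts no mass on the part of the track that lies off the main diagonal. This contains the characterization in \cite{OmSk} and shows that its literal extension to general tracks is false.

Several of the ideas have predecessors. Tchen \cite{Tche} showed that exchanges of two points generate the pointwise order of finitely supported bivariate distributions with given marginals. The necessity of our criterion is a monotonicity principle of the kind known in optimal transport \cite{BeGr,Zaev}, and we prove it in the usual way, with a theorem of Kellerer \cite{Kell}. The splitting of the mass according to the coordinate that attains the maximum appears in \cite{OmSk} for $d=2$ and in \cite{Ansa} for all $d$. Our contribution is the sufficiency of the criterion. It does not follow by simply passing to the limit in Tchen's theorem, since the mass available for a first exchange may tend to zero as a grid is refined.

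Section \ref{s-prlm} contains preliminaries and Section \ref{s-free} the criterion and its necessity. Sufficiency is proved for planar sets in Section \ref{s-plane} and for chains in Section \ref{s-chain}, by independent arguments. Section \ref{s-track} gives the formula for tracks and the connection with Kendall's tau.

\section{Preliminaries}\label{s-prlm}

Let $\I=[0,1]$ and $d\ge2$, and let $\lambda$ be the Lebesgue measure on the line. The cube $\I^d$ is ordered coordinatewise, with meet $\wedge$ and join $\vee$. The word \emph{increasing} is used in the weak sense, and $a^+=a\vee0$.

A \emph{$d$-copula} $C$ is the distribution function of a probability measure $\mu_C$ on $\I^d$ with uniform marginals \cite{DuSe}. We will use without mention that the hyperplanes $\{p\mid p_i=u\}$ are $\mu_C$-null. The survival function $\overline C(p)=\mu_C\{q\mid q\ge p\}$ is continuous, and $\overline C(p)\le 1-p_i$ for every $i$. For a function $H$ on $\I^2$ we write
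\[
V_H([x,x']\times[y,y'])=H(x',y')-H(x,y')-H(x',y)+H(x,y).
\]

\begin{definition}
Let $S\subseteq\I^d$. A $d$-copula $C$ is \emph{undominated on $S$} if the only $d$-copula $D$ with $D\ge C$ on $\I^d$ and $D=C$ on $S$ is $C$ itself.
\end{definition}

Every copula $C$ lies below an undominated one with the same values on $S$. Indeed, it suffices to maximize $\int_{\I^d}D(u)\,\dd u$ over the compact set of copulas $D\ge C$ that agree with $C$ on $S$.

We need some standard facts about measures on chains.

\begin{lemma}\label{lem-quant}
Let $F_1,\dots,F_d$ be continuous increasing functions on $\I$ with $F_j(0)=0$ and $F_j(1)=m$. Define $\theta\colon[0,m]\to\I^d$ by $\theta_j(v)=\min\{x\mid F_j(x)=v\}$, and let $\alpha$ be the image of $\lambda$ under $\theta$.
\begin{enumerate}[(a)]
\item The distribution function of $\alpha$ is $\min_jF_j(u_j)$, and
\[
\alpha\{p\mid p_i\le x,\ p_j>y\}=(F_i(x)-F_j(y))^+ .
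\]
\item A measure that is concentrated on a chain and has marginal distribution functions $F_1,\dots,F_d$ equals $\alpha$.
\item For all but countably many $v$ and for every $j$, the number $\theta_j(v)$ is the only solution of $F_j(x)=v$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\theta_j(v)\le x$ if and only if $v\le F_j(x)$, which gives (a). The intersections of the sets $\{p\mid p_j\le u_j\}$, $j=1,\dots,d$, with a chain are nested, so the measure in (b) also has distribution function $\min_jF_j(u_j)$. Finally, each $F_j$ has at most countably many intervals of constancy.
\end{proof}

We also use the following consequence of Kellerer's duality theorem \cite{Kell}; see also \cite[Proposition 2.1]{BeGoMaSc}.

\begin{theorem}[Kellerer]\label{thm-kell}
Let $\mu$ be a Borel probability measure on a Polish space $E$. Suppose that a Borel set $\mathcal F\subseteq E\times E$ is null for every probability measure on $E\times E$ with both marginals equal to $\mu$. Then $\mathcal F\subseteq(N\times E)\cup(E\times N)$ for a Borel set $N$ with $\mu(N)=0$.
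\end{theorem}

\section{Free pairs and monotone sets}\label{s-free}

For $p,q\in\I^d$ put
\[
R(p,q)=\{u\in\I^d\mid u_j>p_j\wedge q_j\text{ for all }j,\quad u\not\ge p,\quad u\not\ge q\}.
\]
This set is open in $\I^d$. If $d=2$ and $p,q$ are incomparable, it is the open rectangle with opposite corners $p$ and $q$.

\begin{definition}
A pair $(p,q)$ is \emph{$S$-free} if $p$ and $q$ are incomparable and $R(p,q)\cap S=\emptyset$. The set of these pairs is denoted by $\mathcal F_S$. A set $\Gamma\subseteq\I^d$ is \emph{$S$-monotone} if no two of its points form an $S$-free pair.
\end{definition}

Incomparability and $R(p,q)\cap S\ne\emptyset$ are both open conditions on $(p,q)$, so $\mathcal F_S$ is a Borel set for every $S$. The $\emptyset$-monotone sets are the chains.

\begin{proposition}\label{prop-nec}
Let $S\subseteq\I^d$ be arbitrary. If $C$ is undominated on $S$, then $\mu_C$ is concentrated on an $S$-monotone Borel set.
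\end{proposition}

\begin{proof}
Let $X,X'$ be random vectors on a common probability space, each with distribution function $C$, and let $\Omega_0$ be the event $(X,X')\in\mathcal F_S$. On $\Omega_0$ replace the two vectors by $X\wedge X'$ and $X\vee X'$. Then, whether or not $\Omega_0$ has occurred, select one of the two current vectors by an independent fair coin. Let $D$ be the distribution function of the result. The replacement preserves the unordered pair of $j$th coordinates for each $j$, so $D$ is a copula. The identity
\[
\mathbf 1_{p\wedge q\le u}+\mathbf 1_{p\vee q\le u}-\mathbf 1_{p\le u}-\mathbf 1_{q\le u}
=\mathbf 1_{p\wedge q\le u,\ p\not\le u,\ q\not\le u}
\]
gives
\[
D(u)=C(u)+\tfrac12\,\mathbb P\bigl(\Omega_0\cap\{u\in R(X,X')\}\bigr).
\]
Thus $D\ge C$ with equality on $S$, and so $D=C$. Almost surely on $\Omega_0$ the open set $R(X,X')$ is nonempty, as it contains the points that exceed $X\wedge X'$ slightly in every coordinate. Integration over $u$ now yields $\mathbb P(\Omega_0)=0$. Hence Theorem \ref{thm-kell} applies to $\mathcal F_S$, and the complement of the resulting null set is $S$-monotone.
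\end{proof}

The converse is false in this generality.

\begin{example}
Let $d\ge3$ and let $S$ consist of the points with at least one coordinate equal to $1$. If $p,q\in(0,1)^d$ are incomparable, choose $k,l$ with $q_k<p_k$ and $p_l<q_l$. A point $u$ with $q_k<u_k<p_k$, $p_l<u_l<q_l$ and all other coordinates equal to $1$ belongs to $R(p,q)\cap S$. So $(0,1)^d$ is $S$-monotone. However, the product copula $\prod_ju_j$ lies below the copula $\prod_ju_j+\prod_ju_j(1-u_j)$, which has the same values on $S$.
\end{example}

\section{Undominated bivariate copulas for arbitrary sets}\label{s-plane}

In this section $d=2$. In the next two lemmas $C\le D$ are distinct copulas, and
\[
\mu=\mu_C,\qquad H=D-C,\qquad Z=\{H=0\},\qquad G=\{H>0\}.
\]
The closed set $Z$ contains the boundary of the square. For every rectangle $Q$ we have
\begin{equation}\label{eq-vol}
V_H(Q)=\mu_D(Q)-\mu(Q)\ge-\mu(Q).
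\end{equation}
Passing to the survival copulas reflects both $\mu$ and $H$ in the center of the square, so the setting is invariant under this reflection.

For incomparable $w,w'\in\I^2$ put
\[
W(w,w')=\{q\in R(w,w')\mid R(w,q)\cap Z=\emptyset\}.
\]
These are the points of $R(w,w')$ that form a $Z$-free pair with $w$. We first estimate their mass.

\begin{lemma}\label{lem-visible}
For all incomparable $w,w'\in\I^2$,
\[
\mu(W(w,w'))\ge H(w)-H(w\wedge w')-H(w\vee w').
\]
\end{lemma}

\begin{proof}
Write $w=(x,y)$ and $w'=(x',y')$. By reflection we may assume $x<x'$ and $y'<y$. For a finite set $Z_0\subseteq Z\cap R(w,w')$ let $W_0$ be the set of all $q\in R(w,w')$ with $R(w,q)\cap Z_0=\emptyset$.

Discard each $z\in Z_0$ for which another $z'\in Z_0$ satisfies $z'_1\le z_1$ and $z'_2\ge z_2$. This does not change $W_0$. The remaining points can be listed as $(x_1,y_1),\dots,(x_n,y_n)$, $n\ge0$, with both coordinates strictly increasing. Put $(x_0,y_0)=(x,y')$ and $x_{n+1}=x'$. Up to finitely many horizontal and vertical segments, $W_0$ is the union of the nonoverlapping rectangles $Q_k=[x_k,x_{k+1}]\times[y_k,y]$, $0\le k\le n$. Since $H\ge0$ and $H(x_k,y_k)=0$ for $1\le k\le n$,
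\begin{align*}
\sum_{k=0}^nV_H(Q_k)&=H(x',y)-H(x,y)+\sum_{k=0}^n\bigl(H(x_k,y_k)-H(x_{k+1},y_k)\bigr)\\
&\le H(x',y)-H(x,y)+H(x,y').
\end{align*}
By \eqref{eq-vol} the asserted bound holds for $\mu(W_0)$. Now let $Z_0$ run through an increasing sequence of finite sets whose union is dense in $Z\cap R(w,w')$. Each $R(w,q)$ with $q\in R(w,w')$ is an open subset of $R(w,w')$, so the sets $W_0$ decrease to $W(w,w')$.
\end{proof}

\begin{lemma}\label{lem-pair}
Every Borel set $\Gamma$ with $\mu(\Gamma)=1$ contains a $Z$-free pair.
\end{lemma}

\begin{proof}
\textbf{Case 1: $\mu(G)>0$.} Choose $p\in\Gamma\cap G$. Since $H$ vanishes on the boundary, Lemma \ref{lem-visible} gives $\mu(W(p,(1,0)))\ge H(p)>0$. So $W(p,(1,0))$ contains a point $q\in\Gamma$, and $(p,q)$ is $Z$-free.

\smallskip
\textbf{Case 2: $\mu(G)=0$.} Fix $w=(x_0,y_0)\in G$ and put
\[
h=H(w),\qquad f(x)=H(x,y_0),\qquad g(y)=H(x_0,y).
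\]
For $0<t<h$ let $(l(t),r(t))$ be the component of $\{f>t\}$ containing $x_0$, and let $(b(t),a(t))$ be the component of $\{g>h-t\}$ containing $y_0$. Denote the product of these two open intervals by $R_t$. The function $l$ is increasing, and
\begin{equation}\label{eq-levels}
f(l(t))=t,\qquad g(a(t))=h-t .
\end{equation}

We claim that no point of $Z\cap R_t$ is comparable with $w$. Suppose that $z=(x,y)$ is such a point, and let $Q\subseteq R_t$ be the closed, possibly degenerate, rectangle spanned by $w$ and $z$. After replacing $z$ by a point of $Z\cap Q$ nearest to $w$, and $Q$ by the corresponding smaller rectangle, we have $Z\cap Q=\{z\}$. Then $\mu(Q)=0$, and \eqref{eq-vol} leads to the contradiction
\[
0\le V_H(Q)=h-f(x)-g(y)<h-t-(h-t)=0 .
\]

Put $A=W(w,(0,1))$ and $A'=W(w,(1,0))$. If $p\in A\cap\overline{R_t}$ and $q\in A'\cap\overline{R_t}$, then $(p,q)$ is $Z$-free. Indeed, $R(p,q)\subseteq R_t$, and a point of $R(p,q)$ either is comparable with $w$ or lies in $R(w,p)\cup R(w,q)$. It therefore suffices to prove that
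\begin{equation}\label{eq-ae}
\Gamma\cap A\cap\overline{R_t}\ne\emptyset\qquad\text{for $\lambda$-almost every }t\in(0,h).
\end{equation}
By reflection the same statement then holds for $A'$, and almost every $t$ satisfies both.

Let $\alpha$ be the restriction of $\mu$ to $A$. It is concentrated on $A\cap Z$. This set is a chain: if $p,p'\in A$, $p_1<p'_1$ and $p_2>p'_2$, then $p'\in R(w,p)$, so $p'\notin Z$. Thus Lemma \ref{lem-quant} describes $\alpha$ in terms of its marginal distribution functions $F_1,F_2$ and the map $\theta$. Let $0<s<t<h$. Lemma \ref{lem-visible} with $w'=(l(s),a(t))$ and \eqref{eq-levels} give
\[
\alpha\{p\mid p_1>l(s),\ p_2\le a(t)\}\ge h-s-(h-t)=t-s .
\]
By Lemma \ref{lem-quant}(a) this means that $F_2(a(t))-F_1(l(s))\ge t-s$. Define
\[
\kappa(t)=t+\sup_{0<s<t}\bigl(F_1(l(s))-s\bigr).
\]
Then $0\le\kappa(t)\le F_2(a(t))$ for all $t$, and $\kappa(t)\ge F_1(l(t))$ whenever $l$ is continuous at $t$. Moreover $\kappa(t)-\kappa(t')\ge t-t'$ for $t'<t$. So $\kappa$ has a Lipschitz inverse on its range, and preimages of $\lambda$-null sets under $\kappa$ are $\lambda$-null.

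For almost every $v$ we have $\theta(v)\in\Gamma\cap A$, and the uniqueness statement of Lemma \ref{lem-quant}(c) holds at $v$. Hence for almost every $t$ both properties hold at $v=\kappa(t)$, and $F_1(l(t))\le v\le F_2(a(t))$. By uniqueness, $l(t)\le\theta_1(v)$ and $\theta_2(v)\le a(t)$. As $\theta(v)\in A$, it follows that $\theta(v)\in\overline{R_t}$. This proves \eqref{eq-ae}.
\end{proof}

We arrive at the first half of the main result.

\begin{theorem}\label{thm-plane}
Let $S$ be any subset of $\I^2$. A bivariate copula $C$ is undominated on $S$ if and only if $\mu_C$ is concentrated on an $S$-monotone Borel set.
\end{theorem}

\begin{proof}
Necessity is Proposition \ref{prop-nec}. Conversely, suppose that $D\ge C$, $D\ne C$ and $D=C$ on $S$. Then $S\subseteq Z$, so every $Z$-free pair is $S$-free. By Lemma \ref{lem-pair} no Borel set of full measure is $S$-monotone.
\end{proof}

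As an application we prescribe several sections at once. A \emph{track function} is an increasing homeomorphism of $\I$. Sorting finitely many track functions pointwise does not change the union of their graphs, so the ordering assumed below is no restriction.

\begin{corollary}
Let $S$ be the union of the graphs of track functions $f_1\le\dots\le f_n$, and put $f_0=0$, $f_{n+1}=1$. A bivariate copula $C$ is undominated on $S$ if and only if the restriction of $\mu_C$ to each of the closed strips
\[
N_k=\{(x,y)\mid f_k(x)\le y\le f_{k+1}(x)\},\qquad 0\le k\le n,
\]
is concentrated on a chain.
\end{corollary}

\begin{proof}
By Theorem \ref{thm-plane} it suffices to show that incomparable points $p,q$ form an $S$-free pair exactly when they lie in a common strip. If the connected set $R(p,q)$ misses $S$, then it lies in one strip, and so do its corners. Conversely, let $p,q\in N_k$ with $p_1<q_1$ and $q_2<p_2$. Every $(x,y)\in R(p,q)$ satisfies $f_k(x)\le q_2<y<p_2\le f_{k+1}(x)$, so it is not in $S$.
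\end{proof}

The next example shows that one cannot test the criterion on two independent observations. It is the reason for the second case in Lemma \ref{lem-pair}.

\begin{example}\label{ex-product}
Let $S=\{(x,y)\in\I^2\mid x+y\in\{\frac12,\frac32\}\}$, and let $\mu_C$ be uniform on the two segments formed by the points $p_a=(a,a+\frac12)$ and $q_b=(b+\frac12,b)$, $0<a,b<\frac12$. On $R(p_a,q_b)$ the sum $x+y$ ranges over $(a+b,a+b+1)$. So $(p_a,q_b)$ is $S$-free exactly when $a+b=\frac12$, and $(\mu_C\otimes\mu_C)(\mathcal F_S)=0$. Nevertheless every set of full measure contains such a pair, and $C$ is not undominated.
\end{example}

\section{Undominated multivariate copulas for chains}\label{s-chain}

Now let $d\ge2$ be arbitrary and let $S\subseteq\I^d$ be a chain. Taking the closure of $S$ and adding $(0,\dots,0)$ and $(1,\dots,1)$ changes neither the undominated copulas nor the free pairs. We therefore assume that $S$ is compact and contains these two points.

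For $u\in\I$ let $\sigma_i(u)$ be the least $s\in S$ with $s_i\ge u$. The map $\sigma_i\colon\I\to S$ is increasing, and the least point of $S$ above $p$ is $\max_j\sigma_j(p_j)$. We call $i$ a \emph{leader} of $p$ if this maximum is attained at $j=i$. The points with leader $i$ form the Borel set
\[
L_i=\{p\in\I^d\mid p\le\sigma_i(p_i)\}.
\]
A point may have several leaders. The sets $L_i^*=L_i\setminus\bigcup_{j<i}L_j$ partition the cube. For a copula measure $\mu$ we define measures $\mu^i\le\lambda$ on $\I$ by
\[
\mu^i(E)=\mu\{p\in L_i\mid p_i\in E\}.
\]
Finally, let $S_i=\{s_i\mid s\in S\}$, and call the components of $\I\setminus S_i$ the \emph{gaps} of $S_i$. If $u\in S_i$, then $\sigma_i(u)$ has $i$th coordinate $u$. On a gap $(a,b)$ the map $\sigma_i$ has the constant value $\sigma_i(b)$.

\begin{lemma}\label{lem-leader}
If $p\in L_i$, the point $q$ is incomparable with $p$, and $\sigma_i(q_i)\ge\sigma_i(p_i)$, then $(p,q)$ is $S$-free.
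\end{lemma}

\begin{proof}
A point $s\in S$ with $s_i>p_i\wedge q_i$ satisfies $s\ge\sigma_i(p_i\wedge q_i)=\sigma_i(p_i)\ge p$, so it is not in $R(p,q)$.
\end{proof}

We consider two conditions on a copula $C$ with measure $\mu$.
\begin{enumerate}
\item[(C1)] For every $i$ we have $\overline C(p)=1-p_i$ for $\mu$-almost every $p\in L_i$.
\item[(C2)] For every $i$ and every gap $(a,b)$ of $S_i$ there is $c\in[a,b]$ such that $\mu^i=\lambda$ on $(a,c)$ and $\mu^i=0$ on $(c,b)$.
\end{enumerate}
In the next two lemmas $D\ge C$ is a copula that agrees with $C$ on $S$, and $\nu=\mu_D$.

\begin{lemma}\label{lem-marg}
If $C$ satisfies \textup{(C2)}, then $\nu^i\le\mu^i$ for every $i$.
\end{lemma}

\begin{proof}
Let $s\in S$ and $0\le u\le s_i$, and let $s'$ be $s$ with its $i$th coordinate replaced by $u$. Then $D(s)-D(s')\le C(s)-C(s')$, that is,
\begin{equation}\label{eq-slab}
\nu\{q\mid q\le s,\ q_i>u\}\le\mu\{q\mid q\le s,\ q_i>u\}.
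\end{equation}

First let $(a,b)$ be a gap, with $c$ as in (C2). Taking $s=\sigma_i(b)$ and $u=c$ we get $\nu^i((c,b])\le\mu^i((c,b])=0$. On $(a,c)$ we have $\nu^i\le\lambda=\mu^i$. So $\nu^i\le\mu^i$ on every gap.

Next let $a<b$ be any two points of $S_i$. Choose increasing finite subsets $U_n$ of $S_i\cap[a,b]$ containing $a$ and $b$, whose union $U$ is dense in $S_i\cap[a,b]$ and contains all endpoints of gaps in $[a,b]$. For $u\in(a,b]$ let $u^{(n)}$ be the least point of $U_n\cap[u,b]$. Put
\[
E_n=\{q\mid a<q_i\le b,\ q\le\sigma_i(q_i^{(n)})\}.
\]
For consecutive points $u<u'$ of $U_n$ apply \eqref{eq-slab} with $s=\sigma_i(u')$. Adding these inequalities gives $\nu(E_n)\le\mu(E_n)$.

If $u$ lies in $U$ or in a gap, then $\sigma_i(u^{(n)})=\sigma_i(u)$ for large $n$. Otherwise $u^{(n)}\downarrow u$, so that $\sigma_i(u^{(n)})\downarrow\sigma_i(u)$ unless $u$ is one of the countably many discontinuities of $\sigma_i$. Hence the sets $E_n$ decrease to $\{q\in L_i\mid a<q_i\le b\}$, up to countably many coordinate hyperplanes. It follows that $\nu^i((a,b])\le\mu^i((a,b])$.

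Up to finitely many points, any interval splits into at most three intervals, each of which lies in a gap or has both endpoints in $S_i$. So the inequality holds for all intervals, and hence for all Borel sets.
\end{proof}

\begin{lemma}\label{lem-curves}
If $C$ satisfies \textup{(C1)}, then for every $i$ there is an increasing map $\gamma_i\colon[0,1)\to\I^d$ such that $\gamma_i(u)$ has $i$th coordinate $u$ and
\begin{enumerate}[(a)]
\item $q\ge\gamma_i(q_i)$ for $(\mu+\nu)$-almost every $q$,
\item $p=\gamma_i(p_i)$ for $\mu$-almost every $p\in L_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $K=\supp\mu\cup\supp\nu$, and let $\gamma_i(u)$ be the coordinatewise infimum of $\{q\in K\mid q_i>u\}$. The map $\gamma_i$ is increasing, and its $i$th coordinate is $u$ because the marginals are uniform. If $q\in K$, then $q\ge\gamma_i(u)$ for all $u<q_i$. So $q\ge\gamma_i(q_i)$ whenever $q_i\in(0,1)$ is a continuity point of $\gamma_i$. This proves (a).

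Suppose that $p_i<1$ and $\overline C(p)=1-p_i$. For $j\ne i$ the relatively open set $O=\{q\mid q_i>p_i,\ q_j<p_j\}$ is then $\mu$-null. The bivariate marginals satisfy $D_{ij}\ge C_{ij}$, so
\[
\nu(O)=p_j-D_{ij}(p_i,p_j)\le p_j-C_{ij}(p_i,p_j)=\mu(O)=0 .
\]
Thus $O\cap K=\emptyset$ for each $j\neq i$, which means that $p\le\gamma_i(p_i)$. Together with (C1) and (a) this proves (b).
\end{proof}

Here is the second half of the main result. In contrast with Example \ref{ex-product}, two independent observations are now enough.

\begin{theorem}\label{thm-chain}
Let $d\ge2$, let $S\subseteq\I^d$ be a chain, and let $C$ be a $d$-copula with measure $\mu$. The following are equivalent:
\begin{enumerate}[(a)]
\item $C$ is undominated on $S$.
\item $\mu$ is concentrated on an $S$-monotone Borel set.
\item $(\mu\otimes\mu)(\mathcal F_S)=0$.
\item $C$ satisfies \textup{(C1)} and \textup{(C2)}.
\end{enumerate}
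\end{theorem}

\begin{proof}
Proposition \ref{prop-nec} gives (a)$\implies$(b), and (b)$\implies$(c) is clear.

Assume (c). By Lemma \ref{lem-leader} and Fubini's theorem, for almost every $p\in L_i$ almost every $q$ with $q_i>p_i$ is comparable with $p$, and so satisfies $q\ge p$. This is (C1). Let $(a,b)$ be a gap of $S_i$, and let $p\in L_i$ and $q\notin L_i$ satisfy $a<q_i<p_i<b$. Then $p\le\sigma_i(b)$ and $q\not\le\sigma_i(b)$, so $q\not\le p$. Also $p\not\le q$, and the pair is $S$-free by Lemma \ref{lem-leader}. Therefore
\[
\mu^i((u,b))\cdot(\lambda-\mu^i)((a,u))=0\qquad\text{for all }u\in(a,b).
\]
So (C2) holds with $c$ the least point of $[a,b]$ such that $\mu^i((c,b))=0$.

Assume (d), and let $D\ge C$ be a copula with measure $\nu$ that agrees with $C$ on $S$. Define a map $T$ almost everywhere by
\[
T(q)=\gamma_i(q_i)\qquad\text{for }q\in L_i^*,
\]
and let $\rho_i$ be the image of $\nu|_{L_i^*}$ under $T$. By Lemma \ref{lem-curves}(b), $\gamma_i$ maps $\mu^i$ to $\mu|_{L_i}$. Lemma \ref{lem-marg} then gives $\rho_i\le\mu|_{L_i}$.

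For $\nu$-almost every $q\in L_i^*$ the point $p=T(q)$ satisfies $p\le q$ and $p_i=q_i$, by Lemma \ref{lem-curves}. For $j<i$ we obtain, in the total order of $S$,
\[
\sigma_j(p_j)\le\sigma_j(q_j)<\sigma_i(q_i)=\sigma_i(p_i),
\]
so $p\notin L_j$. Consequently $\rho_i\le\mu|_{L_i^*}$. Summing over $i$, we see that the image of $\nu$ under $T$ is at most $\mu$. Both are probability measures, so they are equal. Thus every coordinate of $T(q)$ and of $q$ has mean $\frac12$ under $\nu$, while $T(q)\le q$ almost everywhere. It follows that $T(q)=q$ almost everywhere, and $\nu=\mu$.
\end{proof}

\section{All undominated copulas with a given track section}\label{s-track}

Let $\varphi_1,\dots,\varphi_d$ be track functions, and let
\[
S=\{(\varphi_1(t),\dots,\varphi_d(t))\mid t\in\I\}
\]
be the corresponding strictly increasing track. The \emph{section} of a copula $C$ is the function $t\mapsto C(\varphi_1(t),\dots,\varphi_d(t))$. Fix a function $\delta$ that is the section of some copula. Write $t_j(p)=\varphi_j^{-1}(p_j)$. The leaders of $p$ are the indices $j$ for which $t_j(p)$ is largest. There are no gaps, so (C2) is void.

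Consider a matrix $\Psi=(\psi_{ij})_{i,j=1}^d$ of increasing functions on $\I$ that vanish at $0$, and the following conditions.
\begin{enumerate}
\item[(E1)] $\sum_i\psi_{ij}=\varphi_j$ for every $j$, and $\sum_i\psi_{ii}=\delta$.
\item[(E2)] $\psi_{ii}\le\psi_{ij}$ for all $i,j$.
\item[(E3)] For pairwise distinct $i,j,k$ and all $s,t\in\I$,
\[
\psi_{ii}(s)>\psi_{ij}(t)\quad\implies\quad\psi_{ki}(s)\ge\psi_{kj}(t).
\]
\item[(E4)] For all $i,j$ the Stieltjes measure $\dd\psi_{ii}$ vanishes on
\[
\{t\in\I\mid\psi_{ij}(t)=\psi_{ii}(t),\ \varphi_j(t)\ne\varphi_i(t)\}.
\]
\end{enumerate}
Condition (E3) is void for $d=2$, and (E4) is void for the main diagonal. So neither is visible in the case settled in \cite{OmSk}. Put
\begin{equation}\label{eq-cPsi}
C_\Psi(u)=\sum_{i=1}^d\ \min_{1\le j\le d}\psi_{ij}(\varphi_j^{-1}(u_j)).
\end{equation}

\begin{theorem}\label{thm-track}
Let $d\ge2$, and let the track $S$ and the section $\delta$ be as above.
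\begin{enumerate}[(a)]
\item If $\Psi$ satisfies \textup{(E1)} and \textup{(E2)}, then $C_\Psi$ is a copula with section $\delta$. It is undominated on $S$ if and only if $\Psi$ also satisfies \textup{(E3)} and \textup{(E4)}.
\item Every copula with section $\delta$ that is undominated on $S$ equals $C_\Psi$ for a matrix $\Psi$ satisfying \textup{(E1)--(E4)}.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By (E1) all entries are continuous and $\sum_i\psi_{ij}(1)=1=\sum_i\psi_{ii}(1)$. By (E2) it follows that $\psi_{ij}(1)=\psi_{ii}(1)$. So the $i$th summand in \eqref{eq-cPsi} is the distribution function of a measure $\alpha_i$ as in Lemma \ref{lem-quant}. Condition (E2) also shows that $\alpha_i$ is concentrated on $L_i$ and that the summand equals $\psi_{ii}$ along the track. By (E1), $C=C_\Psi$ is a copula with section $\delta$.

By Theorem \ref{thm-chain}, $C$ is undominated if and only if (C1) holds. Since $\mu_C=\sum_i\alpha_i$, this means that for every $i$ and $\alpha_i$-almost every $p$ we have both
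\begin{gather}
\overline C(p)=1-p_i,\label{eq-first}\\
p_j=p_i\quad\text{for every leader $j$ of $p$}.\label{eq-second}
\end{gather}

Condition \eqref{eq-first} holds $\alpha_i$-almost everywhere if and only if the set $\{(p,q)\mid p_i<q_i,\ p_j>q_j\}$ is $(\alpha_i\otimes\alpha_k)$-null for all $k$ and all $j\ne i$. This set contains each of the products
\[
\{p\mid t_i(p)\le s,\ t_j(p)>t\}\times\{q\mid t_i(q)>s,\ t_j(q)\le t\},
\]
and it is the union of those with rational $s,t$. By Lemma \ref{lem-quant}(a) such a product has measure
\[
(\psi_{ii}(s)-\psi_{ij}(t))^+\,(\psi_{kj}(t)-\psi_{ki}(s))^+ .
\]
This is zero for $k=i$. It is zero for $k=j$ as well, since by (E2) the first factor vanishes when $s\le t$ and the second when $t\le s$. Its vanishing in the remaining cases is (E3).

By Lemma \ref{lem-quant}(c), for $\alpha_i$-almost every $p$ the number $t_j(p)$ is the only solution $t$ of $\psi_{ij}(t)=\psi_{ii}(t_i(p))$. So $j$ is a leader of such a point $p$ if and only if $\psi_{ij}$ and $\psi_{ii}$ agree at $t_i(p)$. In that case $p_j=\varphi_j(t_i(p))$, while always $p_i=\varphi_i(t_i(p))$. Since $t_i$ maps $\alpha_i$ to $\dd\psi_{ii}$, condition \eqref{eq-second} is equivalent to (E4).

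(b) Let $C$ be undominated and let $\Gamma$ be an $S$-monotone Borel set of full measure. By Lemma \ref{lem-leader} each $\Gamma\cap L_i$ is a chain. Put
\begin{equation}\label{eq-entries}
\psi_{ij}(t)=\mu_C\{p\in L_i^*\mid t_j(p)\le t\}.
\end{equation}
The sets $L_i^*$ partition the cube and $t_i=\max_jt_j$ on $L_i^*$, so (E1) and (E2) hold. Lemma \ref{lem-quant}, applied to the restrictions of $\mu_C$ to these sets, gives $C=C_\Psi$. Conditions (E3) and (E4) follow from (a).
\end{proof}

Let $d=2$, $\varphi_1=\mathrm{id}$ and $\varphi_2=\varphi$. By (E1) the matrix is determined by $\psi=\psi_{11}$:
\[
\Psi=\begin{pmatrix}\psi&\varphi-\delta+\psi\\ \mathrm{id}-\psi&\delta-\psi\end{pmatrix}.
\]
Up to the substitution $y=\varphi(t)$ in the second column, its entries are the canonical functions of \cite{OmSk}. As there, we call $\psi$ \emph{eligible} if $\psi(0)=0$ and the four entries are increasing. Condition (E2) holds because $\delta\le\mathrm{id}\wedge\varphi$, and $C_\Psi$ is the copula $C_\psi$ of \eqref{eq-cpsi}, see \cite[Corollary 3.7]{OmSk}.

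\begin{corollary}\label{cor-biv}
The undominated bivariate copulas with section $\delta$ on the track $y=\varphi(x)$ are exactly the copulas $C_\psi$ for which $\psi$ is eligible and the following equivalent conditions hold:
\begin{enumerate}[(a)]
\item $\dd\psi$ vanishes on $\{t\mid\delta(t)=\varphi(t)<t\}$, and $\dd(\delta-\psi)$ vanishes on $\{t\mid\delta(t)=t<\varphi(t)\}$.
\item $C_\psi$ gives no mass to $\{(t,\varphi(t))\mid\varphi(t)\ne t\}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Condition (a) is (E4), and (b) is \eqref{eq-second}.
\end{proof}

The total mass that $C_\psi$ gives to the track was computed by Ouyang and Zhang \cite[Proposition 4]{OuZh} in their study of absolutely continuous copulas, and the equivalence of (a) and (b) is a variant of their formula. Both conditions hold automatically if $\varphi=\mathrm{id}$, which is \cite[Corollary 5.7]{OmSk}, or if $\delta<\mathrm{id}\wedge\varphi$ on $(0,1)$. In general neither (E4) nor (E3) can be omitted.

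\begin{example}
Let $\varphi(t)=\delta(t)=t^2$. The function $\psi(t)=t^2/2$ is eligible, and $C_\psi(x,y)=\min\{x,y,(x^2+y)/2\}$. The copula $x\wedge y$ has the same section and lies above $C_\psi$. The two are different, since $C_\psi(\frac12,\frac12)=\frac38$.
\end{example}

\begin{example}
Let $S$ be the main diagonal of $\I^3$. Spread mass $\frac15$ uniformly along the increasing diagonal of the cube $\prod_j[\frac{n_j-1}5,\frac{n_j}5]$ for each of the triples
\[
n=(3,2,1),\ (4,1,5),\ (1,3,2),\ (2,4,3),\ (5,5,4).
\]
This defines a copula whose mass in each $L_i$ is concentrated on a chain. So it equals $C_\Psi$ for the matrix \eqref{eq-entries}, which satisfies (E1), (E2) and (E4). By Lemma \ref{lem-leader} with $i=1$, interior points of the first two segments form $S$-free pairs. Hence the copula is not undominated.
\end{example}

From now on $S$ is the main diagonal of $\I^d$, with all $\varphi_j=\mathrm{id}$. Solutions of (E1)--(E4) are then easy to write down.

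\begin{example}
Take any decomposition $\delta=\sum_i\psi_i$ such that $\psi_i(0)=0$ and both $\psi_i$ and $\mathrm{id}-\psi_i$ are increasing, for instance $\psi_i=\delta/d$. Put
\[
h_j(t)=\max\{s\in\I\mid\delta(s)-\psi_j(s)=t-\psi_j(t)\},
\]
$\psi_{ii}=\psi_i$, and $\psi_{ij}=\psi_i\circ h_j$ for $i\ne j$. Then (E1) holds by the definition of $h_j$, and (E2) holds because $h_j(t)\ge t$. If $\psi_i(s)>\psi_i(h_j(t))$, then $h_i(s)\ge s>h_j(t)$, which gives (E3). So $C_\Psi$ is undominated. This construction is the quantile coupling that Ansari \cite{Ansa} uses, with one particular decomposition, to prove existence.
\end{example}

For the diagonal the criterion reduces to a single equation. Recall that Kendall's tau of a $d$-copula is $(2^d\int C\,\dd\mu_C-1)/(2^{d-1}-1)$.

\begin{corollary}\label{cor-kendall}
For a $d$-copula $C$ with diagonal section $\delta$ the following are equivalent:
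\begin{enumerate}[(a)]
\item $C$ is undominated on the main diagonal.
\item $\overline C(p)=1-\max_jp_j$ for every $p\in\supp\mu_C$.
\item $\int C\,\dd\mu_C=\int_0^1\delta(t)\,\dd t$.
\item $C$ maximizes Kendall's tau among the $d$-copulas with diagonal section $\delta$.
\end{enumerate}
\end{corollary}

\begin{proof}
The leaders of $p$ are the indices of its largest coordinates. So (b) is (C1), by continuity, and it is equivalent to (a) by Theorem \ref{thm-chain}. For every copula with diagonal section $\delta$, Fubini's theorem gives
\begin{equation}\label{eq-kendall}
\int C\,\dd\mu_C=\int\overline C\,\dd\mu_C\le\int(1-\max_jp_j)\,\dd\mu_C(p)=\int_0^1\delta(t)\,\dd t,
\end{equation}
with equality exactly under (b). Undominated copulas with diagonal section $\delta$ exist, so the bound is attained, and (c) is equivalent to (d).
\end{proof}

For $d=2$, inequality \eqref{eq-kendall} is the known upper bound for Kendall's tau in terms of Spearman's footrule \cite{KoBuSt}. Its cases of equality are thus precisely the copulas $C_\psi$ for the identity track. A related link between Kendall's tau and the minimal elements of the set of all $d$-copulas was found by Ahn and Fuchs \cite{AhFu}.

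We have dealt with copulas only, because a pointwise supremum of quasi-copulas is a quasi-copula. A nonempty family of all quasi-copulas with prescribed values therefore has just one undominated member, its upper bound. For copulas we leave open the question of which sets $S\subseteq\I^d$, $d\ge3$, other than chains satisfy the converse of Proposition \ref{prop-nec}.

\begin{thebibliography}{00}

\bibitem{AhFu} J.\ Y.\ Ahn, S.\ Fuchs, \emph{On minimal copulas under the concordance order}, J.\ Optim.\ Theory Appl.\ \textbf{184} (2020), 762--780.

\bibitem{Ansa} J.\ Ansari, \emph{Couplings with prescribed maxima: A short proof of the quasi-copula characterization}, arXiv:2610.30642.

\bibitem{BeGoMaSc} M.\ Beiglb\"ock, M.\ Goldstern, G.\ Maresch, W.\ Schachermayer, \emph{Optimal and better transport plans}, J.\ Funct.\ Anal.\ \textbf{256} (2009), 1907--1927.

\bibitem{BeGr} M.\ Beiglb\"ock, C.\ Griessler, \emph{A land of monotone plenty}, arXiv:1404.7054.

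\bibitem{Bert} S.\ Bertino, \emph{On dissimilarity between cyclic permutations}, Metron \textbf{35} (1977), 53--88.

\bibitem{CuTh} I.\ Cuculescu, R.\ Theodorescu, \emph{Copulas: diagonals, tracks}, Rev.\ Roumaine Math.\ Pures Appl.\ \textbf{46} (2001), 731--742.

\bibitem{DuFeTr} F.\ Durante, J.\ Fern\'andez S\'anchez, W.\ Trutschnig, \emph{Multivariate copulas with hairpin support}, J.\ Multivariate Anal.\ \textbf{130} (2014), 323--334.

\bibitem{DuSe} F.\ Durante, C.\ Sempi, Principles of Copula Theory, CRC/Chapman \& Hall, Boca Raton (2015).

\bibitem{FrNe} G.\ A.\ Fredricks, R.\ B.\ Nelsen, \emph{Copulas constructed from diagonal sections}, in: Distributions with Given Marginals and Moment Problems, Kluwer, Dordrecht (1997), 129--136.

\bibitem{Kell} H.\ G.\ Kellerer, \emph{Duality theorems for marginal problems}, Z.\ Wahrsch.\ Verw.\ Gebiete \textbf{67} (1984), 399--432.

\bibitem{KoBuMoSt} D.\ Kokol Bukov\v{s}ek, B.\ Moj\v{s}kerc, N.\ Stopar, \emph{Exact upper bound for copulas with a given diagonal section}, Fuzzy Sets and Systems \textbf{480} (2024), 108865.

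\bibitem{KoBuSt} D.\ Kokol Bukov\v{s}ek, N.\ Stopar, \emph{On the exact regions determined by Kendall's tau and other concordance measures}, Mediterr.\ J.\ Math.\ \textbf{20} (2023), 147.

\bibitem{LuPa} T.\ Lux, A.\ Papapantoleon, \emph{Improved Fr\'echet--Hoeffding bounds on $d$-copulas and applications in model-free finance}, Ann.\ Appl.\ Probab.\ \textbf{27} (2017), 3633--3671.

\bibitem{OmSk} M.\ Omladi\v{c}, D.\ \v{S}kulj, \emph{A complete characterization of maximal copulas with given track section}, arXiv:2512.12257, version of December 2025.

\bibitem{OuSuZh} Y.\ Ouyang, Y.\ Sun, H.-P.\ Zhang, \emph{On the pointwise supremum of the set of copulas with a given curvilinear section}, arXiv:2412.20629.

\bibitem{OuZh} Y.\ Ouyang, H.-P.\ Zhang, \emph{On the existence of absolutely continuous copulas with a given curvilinear section}, arXiv:2612.42511.

\bibitem{Skla} A.\ Sklar, \emph{Fonctions de r\'epartition \`a $n$ dimensions et leurs marges}, Publ.\ Inst.\ Stat.\ Univ.\ Paris \textbf{8} (1959), 229--231.

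\bibitem{Tank} P.\ Tankov, \emph{Improved Fr\'echet bounds and model-free pricing of multi-asset options}, J.\ Appl.\ Probab.\ \textbf{48} (2011), 389--403.

\bibitem{Tche} A.\ H.\ Tchen, \emph{Inequalities for distributions with given marginals}, Ann.\ Probab.\ \textbf{8} (1980), 814--827.

\bibitem{XiZo} J.\ Xie, W.\ Zou, \emph{Quasi-copulas with a prescribed sub-track section}, arXiv:2610.01247.

\bibitem{Zaev} D.\ Zaev, \emph{On the Monge--Kantorovich problem with additional linear constraints}, arXiv:1404.4962.

\bibitem{ZoSuXi} W.\ Zou, L.\ Sun, J.\ Xie, \emph{Best-possible bounds on the sets of copulas and quasi-copulas with given curvilinear sections}, Fuzzy Sets and Systems \textbf{441} (2022), 335--365.

\end{thebibliography}
\end{document}
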